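\documentclass[11pt,onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Off}{\mathsf{O}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{Capacity of Permanent DNA Data Embedding in an Infinite, Freely Recombining Population at Low Mutation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data embedded in the DNA of one lineage is erased after a number of generations of order $1/q$, where $q$ is the base substitution rate. This paper determines how much can be kept for ever when selection is allowed to act. The model is an infinite, randomly mating haploid population with free recombination and Kimura mutations, in which at least a fraction $1/K$ of the offspring must survive. One viability function serves all messages and all generations, and the decoder reads one individual. For fixed $K>1$ and Kimura parameter $0<\gamma\le 4/5$, the capacity over all viability functions and all genome lengths is $(9v_K^2/(32\gamma^2)+o(1))\,q^{-2}$ nats as $q\to0$. Here $v_K$ is the long-run response to truncation selection in the infinitesimal model of quantitative genetics. For the Jukes-Cantor model ($\gamma=1$) the leading term is also determined, both overall and for each genome length $n\sim\tau q^{-2}$. For $4/5<\gamma<1$ it is determined within a factor of about $1.16$. The upper bounds are strong converses, and they remain valid when selection may depend on the message and on the generation.
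\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} living organism can serve as a memory that copies itself~\cite{wong}, but every copy adds mutations. Balado~\cite{balado} computed the Shannon capacity of noncoding DNA after $m$ generations of the Kimura substitution model, with mutation rate $q$ and transversion parameter $\gamma$. It collapses at around $m=6/(5\gamma q)$. He also observed that capacity grows as $\gamma$ decreases, and suggested that evolution may have favoured chemically asymmetric bases for this reason. Battail~\cite{battail} had argued from the same kind of decay that genomes must be protected by error-correcting codes. These calculations follow a lineage on which selection does not act. They lead to a question which matters both for data embedding and for heredity: how much information can a population hold \emph{indefinitely}, if it can only afford to lose a fixed fraction of its offspring?

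For asexual replication the classical answer is Eigen's error threshold, of order $1/q$ bases~\cite{eigen}. Recombination lets selection remove several mutations with one death~\cite{kimuramaruyama,kondrashov}. Using a Gaussian approximation for truncation selection on an additive trait, MacKay~\cite[Ch.~19]{mackay} found that a sexual population can sustain a genome of length of order $1/q^2$. The work closest to ours is that of Watkins~\cite{watkins}. He treated selective breeding as a channel whose input is the selection criterion, evaluated it for simple sexual and asexual models, and found that sexual populations do best with long and weakly determined genomes; see also~\cite{peck,vladar}. The order $1/q^2$, and the idea of reaching it with a diffuse code, are due to these authors. Their calculations concern particular forms of selection, and the relevance of the additive assumption has been disputed~\cite{worden}. Hled\'ik, Barton and Tka\v{c}ik~\cite{hledik} proved a bound valid for general selection, but it grows with the population size and gives no limit for an infinite population.

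In this paper we prove a coding theorem for the problem. The population is infinite, haploid, randomly mating and freely recombining, at least a fraction $1/K$ of its offspring survives, and one individual is read. For fixed $K>1$ and $0<\gamma\le4/5$, the largest amount of information that can be stored for all time is
\[
\left(\frac{9\,v_K^2}{32\,\gamma^2}+o(1)\right)\frac1{q^2}\ \text{ nats}\qquad(q\to0).
\]
The constant $v_K$ is defined by a one-dimensional recursion, and $v_K^2\sim\ln K$ for large $K$. This range of $\gamma$ contains the empirical range $0.07$--$0.79$ quoted in~\cite{balado}. For $\gamma=1$ we obtain a single-letter formula for every genome length of order $q^{-2}$.

To our knowledge, both halves of the result are new. The converse covers every fitness landscape, with arbitrary interactions between sites, and every genome length. The direct part uses a single landscape, fixed in advance, in which exponentially many messages are each stable for ever. No breeder who knows the message is needed, and the population holds the only copy of it.

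\section{Preliminary Concepts and Assumptions}
A \textit{viability function} assigns to each genome its probability of surviving to reproduce. The message is written in the genome of the founders of a population, and afterwards the only protection it gets is from this function. We work under the following assumptions.
\begin{itemize}
\item \textit{The host is noncoding.} The founders may carry any sequence of $n$ bases from $\mathcal X\triangleq\{\mathrm{A,C,T,G}\}$.
\item \textit{The population is infinite and haploid, and mates at random.} Generation $m$ is described by a probability mass function (pmf) $\mu_m$ on $\mathcal X^n$.
\item \textit{Recombination is free.} Each base is inherited from either parent with probability $1/2$, independently across sites.
\item \textit{Fecundity is bounded.} There are $K>1$ offspring per adult, so the mean viability must be at least $1/K$ in every generation if the population is never to shrink.
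\item \textit{The decoder sequences one individual}, drawn at random from one generation.
\end{itemize}

\textbf{Notation.} Logarithms are natural. Sequences are written in boldface, pmfs on $\mathcal X$ are row vectors, and $u$ is the uniform one. We write $D(\nu\|\mu)$ for relative entropy, and $D(\nu)$ for the relative entropy of $\nu$ with respect to the uniform pmf on the same set. The marginals of $\nu$ are $\nu_i$ and $\nu_A$, and
\[
D_1(\nu)\triangleq\sum_i D(\nu_i)\le D(\nu).
\]
Distances between pmfs are in total variation unless a norm is shown. The parameters $K$ and $\gamma$ are fixed, and constants in $O(\cdot)$ never depend on $q$, $n$, $m$ or the population. We use the inequalities of Pinsker, Hoeffding and Efron-Stein, and the variational formula
\begin{equation}\label{eq:gibbs}
\ln E_\mu[e^f]=\max_\nu\,\{E_\nu[f]-D(\nu\|\mu)\},
\end{equation}
all of which can be found in~\cite{blm}. For pmfs $p$ on $\mathcal X$ we have
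\begin{equation}\label{eq:second}
E_p[\ln^2(4p)]=O(D(p)),
\end{equation}
because the left side is bounded, and is $O(\|p-u\|_1^2)$ near $u$.

\subsection{Reproduction channel model}
Let $U$ be the stochastic matrix that redraws a base uniformly. Let $U'$ redraw it uniformly within its class, the two classes being the purines $\{\mathrm{A,G}\}$ and the pyrimidines $\{\mathrm{C,T}\}$. For $0<\gamma\le1$ and $0<q\le1/2$, the Kimura matrix~\cite{kimura80}, parametrised as in~\cite{balado}, is
\begin{equation}\label{eq:pi}
\Pi=I+qG,\qquad G=g(U-I)+g'(U'-I),\qquad g\triangleq\frac{4\gamma}3,\quad g'\triangleq2(1-\gamma).
\end{equation}
Thus a base mutates with probability $q$, and each of its two transversions has probability $\gamma q/3$. The Jukes-Cantor model is the case $\gamma=1$.

At one site, parents with bases $y,y'$ produce the base $x$ with probability
\[
W(x|y,y')=\tfrac12\Pi(y,x)+\tfrac12\Pi(y',x).
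\]
Let $\mu\circ\mu'$ be the output of the memoryless channel $W^n$ when the parents are independent with pmfs $\mu$ and $\mu'$. This operation is symmetric and bilinear, and it preserves positivity. A viability function $w:\mathcal X^n\to[0,1]$ gives the evolution
\begin{equation}\label{eq:evol}
\mu_{m+1}(\bx)=\frac{w(\bx)\,(\mu_m\circ\mu_m)(\bx)}{\bar w_m},\qquad \bar w_m\triangleq E_{\mu_m\circ\mu_m}[w].
\end{equation}

Fix $\epsilon\in(0,1)$. A \textit{permanent code} with $M$ messages consists of founder sequences $\bc^1,\dots,\bc^M$, disjoint decoding sets $\mathcal D_1,\dots,\mathcal D_M\subseteq\mathcal X^n$ and one viability function $w$. For each $j$, the evolution~\eqref{eq:evol} started from the point mass at $\bc^j$ must satisfy
\[
\bar w_m\ge1/K\quad\text{and}\quad\mu_m(\mathcal D_j)\ge1-\epsilon\qquad\text{for all }m\ge0 .
\]
We denote the largest possible $\ln M$ by $C(n,q)$, and put $C(q)\triangleq\sup_nC(n,q)$. The choice $w\equiv1$ gives back the cascaded channel $\Pi^m$ of~\cite{balado}.

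The upper bounds will apply to a wider class of evolutions. A sequence of pmfs $(\mu_m)_{m\ge0}$ is \textit{admissible} if $\mu_{m+1}\le K\,\mu_m\circ\mu_m$ pointwise for all $m$. This allows any initial population, and a different viability function in each generation. Write $\mu^{[s]}$ for the result of $s$ generations without selection started from $\mu$, and let $N=2^s$. By induction, admissibility implies
\begin{equation}\label{eq:dom}
\mu_{m+s}\le K^{N-1}\mu_m^{[s]} .
\end{equation}
To sample from $\mu^{[s]}$, draw $N$ independent ancestors from $\mu$, copy each site from an independently and uniformly chosen ancestor, and apply $\Pi^s$ at each site (compare~\cite{rrs}).

\subsection{The speed of truncation selection}
In the infinitesimal model~\cite{turelli,bev}, the trait of an offspring is the average of the traits of its parents plus Gaussian noise. For a law $\zeta$ on $[-\infty,\infty)$ or on $(-\infty,\infty]$, and for $\sigma\ge0$, let $\Off_{a,\sigma}\zeta$ be the law of
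\[
\frac{Z+Z'}2-a+\frac{\sigma}{\sqrt2}\,Z'',
\]
where $Z,Z'\sim\zeta$ and the standard normal $Z''$ are independent. Write $\bar\zeta(z)$ for the mass of $\zeta$ above $z$. Keeping the best fraction $1/K$ of the offspring yields the law $\Tr_{a,\sigma}\zeta$, whose tail is $\min\{1,K\,\overline{\Off_{a,\sigma}\zeta}\}$. The map $\Tr_{a,\sigma}$ preserves stochastic order and commutes with translations.

Let $Z_s$ have law $\Tr_{0,1}^s\delta_0$, where $\delta_z$ is the point mass at $z$, and let $z_s$ be the left end of its support. Note that $\Tr^s_{a,\sigma}\delta_z$ is the law of $z-as+\sigma Z_s$.

\begin{lem}\label{lem:speed}
The limit $v=v_K\triangleq\lim_{s\to\infty}z_s/s$ exists, $Z_s/s\to v$ in probability, and
\[
\max\left\{z_1,\ \frac{\sqrt\pi}2\left(1-\frac1K\right)\right\}\le v\le\sqrt{\ln K}.
\]
\end{lem}
\begin{proof}
Since $Z_s\ge z_s$, monotonicity gives $z_{s+t}\ge z_s+z_t$. Hence $z_s/s$ tends to its supremum, which is at least $z_1$.

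Say that a density has parameter $t$ if it is $e^{-z^2/(2t)}$ times a log-concave function. Such a density has variance at most $t$, and parameters add under convolution~\cite{saumard}. Restriction to a half-line keeps the parameter. As $\frac14+\frac14+\frac12=1$, the law that is truncated to obtain $Z_s$ has parameter $1$, by induction. By Chebyshev's inequality its quantile $z_s$ lies within $O(1)$ of its mean. Therefore $E[(Z_s-z_s)^2]$ is bounded in $s$, and $E[Z_s]/s\to v$.

The law being truncated has density at most $1/\sqrt\pi$. The means of its retained and discarded parts therefore differ by at least $\sqrt\pi/2$, and each step raises $E[Z_s]$ by at least $(1-1/K)\sqrt\pi/2$. Finally, $\psi_s(\theta)=\theta^{-1}\ln E[e^{\theta Z_s}]$ is nondecreasing in $\theta>0$, is at least $E[Z_s]$, and satisfies
\[
\psi_{s+1}(\theta)\le\psi_s(\theta/2)+\theta/4+(\ln K)/\theta .
\]
Taking $\theta=2\sqrt{\ln K}$ gives the upper bound.
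\end{proof}

\noindent\textbf{Remark.} The number $z_1$ is the upper $1/K$ quantile of a centred normal law of variance $1/2$. Hence $v_K^2/\ln K\to1$ as $K\to\infty$.

The next two lemmas show that $v\sigma$ is the critical value of the downward drift $a$. No selection rule can resist a larger drift, and a fixed threshold resists any smaller one.

\begin{lem}\label{lem:limit}
Let $(\zeta_j)_{j\le0}$ be laws on $[-\infty,\infty)$ such that $\sup_j\int e^z d\zeta_j<\infty$ and $\zeta_{j+1}\le K\,\Off_{a,\sigma}\zeta_j$. If $\zeta_0(\mathbb R)>0$, then $a\le v\sigma$.
\end{lem}
\begin{proof}
We have $\int e^{2\theta z}d\zeta_{j+1}\le Ke^{-2\theta a+\theta^2\sigma^2}(\int e^{\theta z}d\zeta_j)^2$. So $M_\theta\triangleq\sup_j\int e^{\theta z}d\zeta_j$ is finite for every $\theta>0$.

Suppose that $\bar\zeta_j\le\bar F+\eta$ for some law $F$ on $\mathbb R$. Replacing the two parents one at a time shows that $\bar\zeta_{j+1}\le\overline{\Tr_{a,\sigma}F}+2K\eta$. Now assume that $b=(a-v\sigma)/2$ is positive. Start at $j=-s$ with $F=\delta_{bs}$ and $\eta=M_\theta e^{-\theta bs}$. After $s$ steps,
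\[
\bar\zeta_0(z)\le\Pr\{bs-as+\sigma Z_s>z\}+(2K)^sM_\theta e^{-\theta bs}.
\]
Choose $\theta>\ln(2K)/b$ and let $s\to\infty$. By Lemma~\ref{lem:speed} both terms vanish, for every real $z$. This contradicts $\zeta_0(\mathbb R)>0$.
\end{proof}

\begin{lem}\label{lem:hold}
Let $0\le a<v\sigma$. Given a law $\zeta_0$ on $[0,\infty]$, let $\zeta_{j+1}$ be $\Off_{a,\sigma}\zeta_j$ conditioned on $[0,\infty]$. There is an integer $s_0\ge0$, independent of $\zeta_0$, such that $(\Off_{a,\sigma}\zeta_{s_0})([0,\infty])>1/K$.
\end{lem}
\begin{proof}
Drop the subscripts of $\Off$ and $\Tr$, and let $(\zeta_j^0)$ be the sequence started from $\delta_0$. If $(\Off\zeta^0_j)([0,\infty))\le1/K$ for all $j$, then $\zeta^0_{j+1}$ stochastically dominates $\Tr\zeta_j^0$. Hence $\zeta^0_j$ dominates the law of $\sigma Z_j-aj$. The support of $\zeta_j^0$ starts at $0$, so $\sigma z_j\le aj$ for all $j$, contrary to $a<v\sigma$. Thus some $s_0$ works for $\delta_0$.

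Now let $\zeta_0$ be carried by $[0,\infty)$. We claim that the density ratio $d\Off\zeta_j/d\Off\zeta^0_j$ is nondecreasing for all $j$. For $j=0$ this holds because $\Off\zeta_0$ is a mixture of right shifts of the normal law $\Off\delta_0$. If it holds for $j-1$, then $h=d\zeta_j/d\zeta^0_j$ is nonnegative and nondecreasing on $[0,\infty)$. With $Z,Z'\sim\zeta^0_j$,
\[
\frac{d\Off\zeta_j}{d\Off\zeta^0_j}(z)=E\left[h(Z)h(Z')\,\Big|\,\frac{Z+Z'}2-a+\frac{\sigma Z''}{\sqrt2}=z\right].
\]
Efron's theorem~\cite{efron} states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. It applies because $\zeta^0_j$ has a log-concave density for $j\ge1$, and the claim follows.

A nondecreasing density ratio implies stochastic domination, so
\[
(\Off\zeta_{s_0})([0,\infty])\ge(\Off\zeta^0_{s_0})([0,\infty])>1/K.
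\]
The left side is weakly continuous in $\zeta_0$, because $\Off\zeta_j$ has no atom at $0$ and gives $[0,\infty]$ a mass bounded away from zero. The inequality therefore extends to laws with mass at $\infty$.
\end{proof}

\section{Capacity Analysis}

\subsection{Achievable Rate}
We write the message in an alphabet of $k$ letters, in one of two ways. For any $\gamma$ we may take $k=2$ and use only the class of each base. For $\gamma=1$ we may also take $k=4$ and use the base itself. By~\eqref{eq:pi}, in both cases a letter is redrawn uniformly with probability $gq$ and is otherwise copied. The viability function and the decoder will depend only on the letters, so in this subsection all pmfs are on $k$-ary sequences. For $1/k<r<1$ define
\begin{equation}\label{eq:dchi}
d_k(r)\triangleq r\ln(kr)+(1-r)\ln\frac{k(1-r)}{k-1},\qquad \chi_k(r)\triangleq\frac{(r-1/k)^2}{r(1-r)} .
\end{equation}

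Given a word $\bc$, let $e_i=e_i(\by)$ be the indicator of $y_i=c_i$. The \textit{ball} around $\bc$ is $\mathcal B=\{\by:\sum_ie_i\ge nr\}$. The \textit{spheres} are the level sets of $\sum_ie_i$, and $\mathcal S(\by)$ is the one containing $\by$. A pmf is \textit{symmetric} if it is constant on each sphere.

The viable genomes will form a union of balls. Some offspring then land in the wrong ball in every generation. They break the symmetry of the population, and we must show that their effect does not build up. The first step is that selection on a single ball restores symmetry from any starting point. Let $\Psi\mu$ be $\mu\circ\mu$ conditioned on $\mathcal B$.

\begin{lem}\label{lem:sym}
For every pmf $\mu$ and every $T$, the pmf $\Psi^T\mu$ is within $O(n)(1-gq/k)^T$ of a symmetric pmf.
\end{lem}
\begin{proof}
Under $\Psi$ the law of $(e_1,\dots,e_n)$ evolves autonomously. Fix sites $i\ne j$, and let $\bz$ range over the values of the other $n-2$ indicators. For a function $\phi$ of $(e_i,e_j)$, let $\mu[\phi](\bz)$ be the expectation under $\mu$ of $\phi$ times the indicator of the value $\bz$. Put $\tilde\mu=\mu\circ\mu$ and $\rho=1-gq$. Conditioning on the parent that supplies site $i$ gives
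\[
\tilde\mu[e_i]=\Big(\rho\,\mu[e_i]+\frac{gq}k\,\mu[1]\Big)\circ\mu[1],
\]
where $\circ$ now acts on the other sites. With $\phi_\pm=e_i\pm e_j$ it follows that
\begin{equation}\label{eq:pm}
\tilde\mu[\phi_-]=\rho\;\mu[\phi_-]\circ\mu[1],\qquad
\tilde\mu[\phi_+]\ge\Big(\rho+\frac{gq}k\Big)\,\mu[\phi_+]\circ\mu[1].
\end{equation}
Let $\iota(\bz)$ indicate that a genome with the values $\bz$ and with $e_i+e_j=1$ lies in $\mathcal B$. The function $\phi_-$ vanishes unless $e_i+e_j=1$, and $\mathcal B$ is increasing in the indicators. Hence
\[
(\Psi\mu)[\phi_-]=\frac{\iota\,\tilde\mu[\phi_-]}{\tilde\mu(\mathcal B)},\qquad
(\Psi\mu)[\phi_+]\ge\frac{\iota\,\tilde\mu[\phi_+]}{\tilde\mu(\mathcal B)} .
\]
So if $|\mu[\phi_-]|\le t\,\mu[\phi_+]$ pointwise, the same holds for $\Psi\mu$ with $t$ multiplied by $\rho/(\rho+gq/k)\le1-gq/k$. Initially it holds with $t=1$. After $T$ steps, exchanging $e_i$ and $e_j$ therefore moves the law of the indicators by at most $2(1-gq/k)^T$. Every permutation is a product of fewer than $n$ exchanges, so this law is within $2n(1-gq/k)^T$ of its average over permutations. This settles $k=2$.

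For $k=4$, also fix a site $i$ and two letters $x,x'$ different from $c_i$. Let $\bz$ now be the letters at the other sites, and let $\phi_\pm=1\{y_i=x\}\pm1\{y_i=x'\}$. Then~\eqref{eq:pm} holds again, and selection multiplies both measures by the same factor. Exchanging $x$ and $x'$ at site $i$ thus moves $\Psi^T\mu$ by at most $(1-gq/k)^T$. Average first over the permutations of the three wrong letters at every site, which gives a pmf determined by the law of the indicators, and then over the permutations of the sites.
\end{proof}

\begin{lem}\label{lem:ach}
Let $k=2$, or let $k=4$ and $\gamma=1$. Let $q\to0$ and $nq^2\to\tau\in(0,\infty)$. If $\tau g^2\chi_k(r)<v^2$, then
\[
\liminf q^2C(n,q)\ge\tau\,d_k(r).
\]
\end{lem}
\begin{proof}
\textit{The code.} Fix $0<R<d_k(r)$, let $M=\lceil e^{nR}\rceil$, and draw $2M$ independent uniform words. For word $j$, let $\mathcal B_j$ be its ball, $\mathcal S_j(\by)$ its spheres, and $\mathcal F_j$ the union of the other balls. By the Chernoff bound, a given $\by$ lies in a random ball with probability at most $e^{-nd_k(r)}$. So the sum below has expectation at most $2M(n+1)e^{-nd_k(r)}$. Keeping the better half of a good draw gives $M$ words such that
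\begin{equation}\label{eq:book}
\sum_{\by\in\mathcal F_j}\frac1{|\mathcal S_j(\by)|}\le e^{-2c_1n}\qquad\text{for all }j,
\end{equation}
for some constant $c_1>0$ and all large $n$. These words are the founders. Let $w$ be the indicator of $\bigcup_j\mathcal B_j$, and let $\mathcal D_j=\mathcal B_j\setminus\mathcal F_j$.

Fix a message and drop its index. We will show that, for small $q$ and all $m$,
\begin{equation}\label{eq:ind}
(\mu_m\circ\mu_m)(\mathcal F)\le e^{-c_1n},\qquad(\mu_m\circ\mu_m)(\mathcal B)\ge1/K .
\end{equation}
This gives $\bar w_m\ge1/K$, and an error probability of at most $Ke^{-c_1n}$ for $m\ge1$. There is no error at $m=0$, since~\eqref{eq:book} forces $\bc\notin\mathcal F$. The lemma then follows by letting $R\uparrow d_k(r)$.

Assume~\eqref{eq:ind} at all times before $m$. The estimates below are uniform in $m$ and in the message.

\textit{Symmetry.} For $l<m$, the pmf $\mu_{l+1}$ is within $Ke^{-c_1n}$ of $\Psi\mu_l$. Also, for any $\mu$, the distance from $\Psi\mu_l$ to $\Psi\mu$ is at most $4K$ times the distance from $\mu_l$ to $\mu$. Let $l\le m$ and $T=\min\{l,\lceil n^{3/4}\rceil\}$. Then $\mu_l$ is within $(4K)^{T+1}e^{-c_1n}=o(1)$ of $\Psi^T\mu_{l-T}$. If $T=l$, the latter pmf is symmetric. Otherwise $qT$ is of order $n^{1/4}$, and Lemma~\ref{lem:sym} applies. Hence every $\mu_l$ with $l\le m$ is within $o(1)$ of a symmetric pmf.

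\textit{The wrong balls.} We now turn this approximate symmetry into a pointwise bound. Fix $\eta\in(0,1/2)$ with $(2K)^{2\eta}e^{3\eta}\le e^{c_1}$, and choose $N=2^s\in[\eta n,2\eta n)$. By~\eqref{eq:book}, the first inequality in~\eqref{eq:ind} follows from
\begin{equation}\label{eq:point}
(\mu_m\circ\mu_m)(\by)\le\frac{(2K)^Ne^{3\eta n}}{|\mathcal S(\by)|}\qquad\text{for all }\by.
\end{equation}
If $m<s-1$, then~\eqref{eq:dom} gives $\mu_m\circ\mu_m\le K^N\mu_0^{[m+1]}$. The pmf $\mu_0^{[m+1]}$ is symmetric, so~\eqref{eq:point} holds.

Otherwise $\mu_m\circ\mu_m\le K^N\mu^{[s]}$, with $\mu=\mu_{m-s+1}$. Fix $\by$, let $t$ be the fraction of sites at which it agrees with $\bc$, and put $t'=(1-\eta)t+\eta/2$. Let $\pi$ be the product pmf with $\pi_i(c_i)=t'$ and with the other letters equally likely. It is symmetric, so $\pi(\by)\le1/|\mathcal S(\by)|$. Writing $\Pi$ also for the mutation matrix on letters, put
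\[
h(\bx)=\sum_i\left(\frac{\Pi^s(x_i,y_i)}{\pi_i(y_i)}-1\right).
\]
Let $\bX^1,\dots,\bX^N$ be independent with pmf $\mu$. The inequality $z\le e^{z-1}$ gives
\[
\frac{\mu^{[s]}(\by)}{\pi(\by)}=E\left[\prod_i\frac1N\sum_{l=1}^N\frac{\Pi^s(X_i^l,y_i)}{\pi_i(y_i)}\right]\le\left(E_\mu[e^{h/N}]\right)^N .
\]
Under the uniform pmf on any sphere there is a $t''\in[0,1]$ such that
\[
\frac{E[h]}n=\frac{t\,t''}{t'}+\frac{(1-t)(1-t'')}{1-t'}-1\le\frac1{1-\eta}-1\le2\eta .
\]
Under the same pmf $\Var h=O(n)$, since the terms of $h$ are bounded and distinct terms have covariance $O(1/n)$. By approximate symmetry, $\mu\{h>3\eta n\}=o(1)$ uniformly in $\by$. As $h/N=O(1)$, we get $E_\mu[e^{h/N}]\le2e^{3\eta n/N}$ for small $q$. This proves~\eqref{eq:point}.

\textit{Survival.} Let $Z=(\sum_ie_i-nr)/\sqrt n$, so that $\mathcal B=\{Z\ge0\}$. Given parents $\by,\by'$, the sites of the offspring are independent, and its value of $Z$ has mean and variance
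\[
(1-gq)\frac{Z(\by)+Z(\by')}2-gq\sqrt n\Big(r-\frac1k\Big),\qquad
\frac{|\{i:e_i(\by)\ne e_i(\by')\}|}{4n}+O(q).
\]
If the parents are independent and uniform on spheres with $Z=O(1)$, this variance tends in probability to $r(1-r)/2$. Put $a=g\sqrt\tau\,(r-1/k)$ and $\sigma^2=r(1-r)$, so that $a<v\sigma$ by hypothesis. Suppose that $\mu$ is within $o(1)$ of a symmetric pmf, and that the law of $Z$ under $\mu$ tends weakly to a law $\zeta$ on $[0,\infty]$. By the central limit theorem, the law of $Z$ under $\mu\circ\mu$ then tends to $\Off_{a,\sigma}\zeta$.

Assume that the second inequality in~\eqref{eq:ind} fails for some message along a sequence $q\to0$, for the first time at $m=m(q)$. Take $s_0$ from Lemma~\ref{lem:hold}. Along a subsequence, either $m<s_0$ is constant, or $m\ge s_0$ and the law of $Z$ under $\mu_{m-s_0}$ converges. In the second case the limit is carried by $[0,\infty]$, because $\mu_{m-s_0}(\mathcal B)\to1$. Since $\mu_{l+1}$ is within $o(1)$ of $\Psi\mu_l$ for $l<m$, the successive limit laws obey the recursion of Lemma~\ref{lem:hold}. In the first case they all equal $\delta_\infty$, as $Z(\bc)\to\infty$. In both cases $(\mu_m\circ\mu_m)(\mathcal B)$ has a limit greater than $1/K$, which is a contradiction.
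\end{proof}

\noindent\textbf{Remark.} Recombination is indispensable here. Without it the evolution is $\mu_{m+1}\propto w\cdot(\mu_m\Pi^{\otimes n})$. By the Perron-Frobenius theorem all founders then lead to the same limit, so that $M\le1/(1-\epsilon)$ for every $w$.

\subsection{Upper Bound}
For a positive pmf $p$ on $\mathcal X$ define
\[
V(p)\triangleq\Var_p(\ln p),\qquad\mathcal E(p)\triangleq-\sum_x(pG)(x)\ln p(x).
\]
The quantity $\mathcal E(p)$ is the rate at which mutation reduces $D(p)$, and $V(p)$ is the variance on which selection can act to restore it. Suppose that $\alpha,b>0$ and $\Lambda\ge0$ satisfy the single-letter inequality
\begin{equation}\label{eq:sl}
\alpha D(p)+b\,V(p)-\mathcal E(p)\le\Lambda\qquad\text{for all positive }p .
\end{equation}
In this subsection $q\to0$, the length $n=n(q)$ satisfies $nq^2\to\tau\in[0,\infty]$, and an arbitrary admissible sequence is given for each $q$. We will bound the stored information by $(\Gamma+o(1))q^{-2}$, where
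\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\frac1\alpha\left(\tau\Lambda+\frac{v^2}{4b}\right).
\end{equation}
We set $\tau\Lambda=0$ when $\Lambda=0$, and assume that $\Gamma$ is finite.

Conditioning on survival can multiply a relative entropy by a constant factor. We therefore follow the quantities
\[
\Phi_m(\theta)\triangleq\max_\nu\Big\{D(\nu)-\frac{D(\nu\|\mu_m)}\theta\Big\},\qquad
\Phi^1_m(\theta)\triangleq\max_\nu\Big\{D_1(\nu)-\frac{D(\nu\|\mu_m)}\theta\Big\},
\]
on which selection acts additively. They lie in $[0,n\ln4]$ and are nondecreasing in $\theta>0$. Their upper limits as $m\to\infty$ are denoted by $\Phi(\theta)$ and $\Phi^1(\theta)$. The first lemma gives the right order of magnitude, uniformly in $n$. Its proof uses the chain-rule tensorisation known from the entropic form of hypercontractivity~\cite{nair}.

\begin{lem}\label{lem:order}
There is an absolute constant $c_0\ge1$ such that, with $\theta_0=1/(2c_0)$, we have $\Phi(\theta_0)=O(q^{-2})$ and
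\begin{equation}\label{eq:boost}
\Phi^1(\theta)\le e^{4c_0\theta}\Big(\Phi^1(\theta')+\frac{4\ln K}{\theta'}\Big)\qquad\text{for }0<\theta'\le\theta\le\theta_0 .
\end{equation}
\end{lem}
\begin{proof}
Let $p,p'$ be pmfs on $\mathcal X$ with $p'$ positive. Let $\theta\le1/2$, $t=\theta/(1-\theta)$ and $f=\ln(4p')$. Since $tf\le\ln4$, we have $e^{tf}\le1+tf+2t^2f^2$. By~\eqref{eq:gibbs} and~\eqref{eq:second}, for a suitable $c_0$,
\[
D(p)-\frac{D(p\|p')}\theta=E_p[f]-\frac{D(p\|p')}t\le\frac{\ln E_{p'}[e^{tf}]}t\le(1+c_0\theta)D(p').
\]

Now let $\theta\le\theta_0$ and $\kappa=\frac12(1+c_0\theta)(1-gq)\le\frac34$. Let $Q$ be any joint pmf of two parental bases $Y,Y'$ and an offspring base $X$, and put $\Delta(Q)=D(Q\|Q_{YY'}W)$. Take $p=Q_X$ and $p'=\frac12(Q_Y+Q_{Y'})\Pi$. Convexity gives $D(p')\le\frac12(1-gq)(D(Q_Y)+D(Q_{Y'}))$, and data processing gives $D(p\|p')\le\Delta(Q)$. Hence
\begin{equation}\label{eq:one}
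D(Q_X)\le\kappa\big(D(Q_Y)+D(Q_{Y'})\big)+\Delta(Q)/\theta .
\end{equation}

Next let $Q$ be a joint pmf of three sequences, and define $\Delta(Q)$ with $W^n$. This is at least the sum of the single-site values of $\Delta$, so
\begin{equation}\label{eq:tens1}
D_1(Q_\bX)\le\kappa\big(D_1(Q_\bY)+D_1(Q_{\bY'})\big)+\Delta(Q)/\theta .
\end{equation}
For one site, \eqref{eq:one} also implies
\[
\theta D(Q_X)+(1-\theta\kappa)D(Q_{YY'})\le D\big(Q\,\|\,(u\otimes u)W\big).
\]
Apply this at site $i$, conditionally on all three sequences at the earlier sites, and sum over $i$. The right sides add up by the chain rule. On the left, dropping part of the conditioning can only decrease the terms. So the same inequality holds for sequences, that is,
\begin{equation}\label{eq:tens}
D(Q_\bX)\le\kappa\big(D(Q_\bY)+D(Q_{\bY'})+I(\bY;\bY')\big)+\Delta(Q)/\theta .
\end{equation}

Let $Q^0=(\mu_m\otimes\mu_m)W^n$. Given $\nu$, choose $Q$ with $Q_\bX=\nu$ and with the same conditional law of the parents given $\bX$ as $Q^0$. Computing $D(Q\|Q^0)$ in two ways,
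\[
D(Q_\bY\|\mu_m)+D(Q_{\bY'}\|\mu_m)+I(\bY;\bY')+\Delta(Q)=D(\nu\|\mu_m\circ\mu_m)\le D(\nu\|\mu_{m+1})+\ln K .
\]
Together with~\eqref{eq:tens} and $\kappa\le1/\theta$, this gives
\begin{equation}\label{eq:rec}
\Phi_{m+1}(\theta)\le2\kappa\,\Phi_m(\kappa\theta)+(\ln K)/\theta .
\end{equation}
By~\eqref{eq:tens1} the same recursion holds for $\Phi^1_m$.

Take upper limits and iterate~\eqref{eq:rec} until the argument is at most $\theta'$. Each step shrinks the argument by a factor of at most $3/4$. So the factors $2\kappa$ have product at most $e^{4c_0\theta}$, and the reciprocals of the arguments exceeding $\theta'$ have sum at most $4/\theta'$. This proves~\eqref{eq:boost}, for $\Phi$ as well as for $\Phi^1$. Finally, at $\theta'=gq\theta_0$ we have $2\kappa\le1-gq/2$. Then~\eqref{eq:rec} gives $\Phi(\theta')\le2\ln K/(gq\theta')=O(q^{-2})$, and hence $\Phi(\theta_0)=O(q^{-2})$.
\end{proof}

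The next lemma obtains the sharp constant for the information held in single-site frequencies. A general landscape may split the population into several incompatible groups, so the population as a whole need not follow the infinitesimal model. We will find one trait that does follow it, by solving an extremal problem.

\begin{lem}\label{lem:marg}
Under~\eqref{eq:sl}, $\limsup_{q\to0}q^2\Phi^1(q/2)\le\Gamma$.
\end{lem}
\begin{proof}
Fix $\delta\in(0,1)$ and let $S=(1-\delta)I+\delta U$, which commutes with $G$. Constants may depend on $\delta$. Put
\[
P_m=\max_\nu\Big\{\sum_iD(\nu_iS)-\frac{D(\nu\|\mu_m)}q\Big\}\ge0,\qquad P=\limsup_{m\to\infty}P_m .
\]
Given $\eta\in(0,1)$, a small enough $\delta$ ensures that $D(p)\le(1+\eta)D(pS)$ for all $p$. This follows from the quadratic expansion of $D$ near $u$ and from uniform continuity elsewhere. In that case $\Phi^1(q/2)\le(1+\eta)P$. So it suffices to show that $\limsup q^2P\le\Gamma$ for each $\delta$, and we work along a sequence realising this upper limit.

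\textit{The trait.} Choose $T\ge1/q$ with $P_T\ge P-1$. By Lemma~\ref{lem:order} we may take it so large that, for all $m\ge T-1/q$, we have $P_m\le P+1$ and
\begin{equation}\label{eq:apriori}
D_1(\nu)\le O(q^{-2})+D(\nu\|\mu_m)/\theta_0\qquad\text{for all }\nu.
\end{equation}
Only these values of $m$ are used below. Let $\nu^*$ attain $P_T$, and let $p_i=\nu_i^*$. As $P_T\ge0$, we have $D(\nu^*\|\mu_T)\le qD_1(\nu^*)$, and then~\eqref{eq:apriori} gives $\sum_iD(p_i)=O(q^{-2})$. Define
\[
f_i=S\ln(4p_iS),\qquad Z(\bx)=q\Big(\sum_if_i(x_i)-P_T\Big),
\]
where the outer $S$ acts on functions. Since $p_iS\ge\delta/4$, we have $\|f_i\|_\infty=O(\|p_i-u\|_1)$. By Pinsker's inequality,
\begin{equation}\label{eq:fsize}
\max_i\|f_i\|_\infty=O(1),\qquad\sum_i\|f_i\|_\infty^2=O(q^{-2}).
\end{equation}
For any $\nu$ we have $E_{\nu_i}[f_i]=D(\nu_iS)-D(\nu_iS\|p_iS)$. Since $P_m\le P_T+2$, it follows that
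\begin{equation}\label{eq:key}
E_\nu[Z]+q\sum_iD(\nu_iS\|p_iS)\le2q+D(\nu\|\mu_m).
\end{equation}
Also $E_{\nu^*}[Z]=D(\nu^*\|\mu_T)$. So~\eqref{eq:gibbs} gives
\begin{equation}\label{eq:exp}
E_{\mu_m}[e^Z]\le e^{2q},\qquad E_{\mu_T}[e^Z]\ge1 .
\end{equation}

\textit{Individuals with a high trait value.} Call $h(\bx)=\sum_ih_i(x_i)$ \textit{small} if $\sum_i\|h_i\|_\infty^2=O(q^2)$, and write $\langle h\rangle=\sum_iE_{p_i}[h_i]$. We claim that, for fixed $\ell,\eta>0$,
\begin{equation}\label{eq:conc}
\mu_m\{Z\ge-\ell,\ |h-\langle h\rangle|>\eta\}\to0,
\end{equation}
uniformly over $m$ and over small $h$ with a given implied constant. Let $\nu$ be $\mu_m$ conditioned on the event $\{Z\ge-\ell,\ h-\langle h\rangle>\eta\}$, and let $\pi_0>0$ be the probability of this event. By the Cauchy-Schwarz and Pinsker inequalities and~\eqref{eq:key},
\[
\eta^2\le O(q^2)\sum_iD(\nu_iS\|p_iS)\le O(q)\big(\ell+2q+\ln(1/\pi_0)\big).
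\]
Hence $\pi_0\to0$. The same argument applies to $-h$, which proves~\eqref{eq:conc}.

\textit{One generation.} Given parents $\by,\by'$, the offspring's $Z$ is a constant plus a sum of independent terms of size $O(q)$. Its mean is
\[
\tfrac12\big(Z(\by)+h^0(\by)+Z(\by')+h^0(\by')\big),\qquad h^0(\by)\triangleq q^2\sum_i(Gf_i)(y_i).
\]
By~\eqref{eq:fsize} its variance is $O(1)$, and equals
\begin{equation}\label{eq:var}
\frac{q^2}4\sum_i\big(f_i(y_i)-f_i(y_i')\big)^2+O(q).
\end{equation}
The function $h^0$ is small. Since $S$ and $G$ commute,
\[
a_q\triangleq-\langle h^0\rangle=q^2\sum_i\mathcal E(p_iS).
\]
This is $O(1)$, because $\mathcal E(p_iS)=O(\|p_i-u\|_1^2)$. By~\eqref{eq:fsize} and the law of total variance,
\[
\sigma_q^2\triangleq q^2\sum_i\Var_{p_i}f_i=O(1),\qquad\sigma_q^2\le q^2\sum_iV(p_iS).
\]

Let the parents be independent with pmf $\mu_m$, and consider the event that both have $Z\ge-\ell$. By~\eqref{eq:conc}, outside a part of this event of probability $o(1)$, both values of $h^0$ are $-a_q+o(1)$ and~\eqref{eq:var} is $\sigma_q^2/2+o(1)$. For the variance, apply~\eqref{eq:conc} first in $\by$ with $\by'$ fixed, and then to the resulting function of $\by'$. Both functions are small by~\eqref{eq:fsize}.

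To control the other parents, note that each $Gf_i$ has mean zero under $u$. So~\eqref{eq:apriori} gives
\[
E_\nu[h^0]\le O(q)\sqrt{D_1(\nu)}\le O(1)+O(q)\sqrt{D(\nu\|\mu_m)},
\]
and $E_{\mu_m}[e^{3h^0}]=O(1)$ by~\eqref{eq:gibbs}. With~\eqref{eq:exp}, this shows that the upper tails of $Z$ and $h^0$ are tight. Therefore the probability that a parent has $Z<-\ell$ while the offspring has $Z>-\ell/4$ tends to zero as $\ell\to\infty$, uniformly in small $q$. Moreover, by Hoeffding's lemma and H\"older's inequality,
\begin{equation}\label{eq:ui}
E_{\mu_T}[e^{3Z/2}]\le O(1)\,E_{\mu_{T-1}}[e^{3(Z+h^0)/4}]^2\le O(1)\,E_{\mu_{T-1}}[e^Z]^{3/2}E_{\mu_{T-1}}[e^{3h^0}]^{1/2}=O(1).
\end{equation}

\textit{The limit.} Pass to a subsequence along which $a_q\to a$, $\sigma_q\to\sigma$ and, for every $j\le0$, the law of $Z$ under $\mu_{T+j}$ converges weakly to a law $\zeta_j$ on $[-\infty,\infty)$. By the previous step and the Lindeberg central limit theorem, the law of $Z$ under $\mu_{T+j}\circ\mu_{T+j}$ converges to $\Off_{a,\sigma}\zeta_j$. (When $\sigma=0$, Chebyshev's inequality suffices.) Admissibility then gives $\zeta_{j+1}\le K\,\Off_{a,\sigma}\zeta_j$. By~\eqref{eq:exp} we have $\int e^zd\zeta_j\le1$, and by~\eqref{eq:exp} and~\eqref{eq:ui} equality holds for $j=0$. Lemma~\ref{lem:limit} now yields $a\le v\sigma$.

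Finally $P\le1+\sum_iD(p_iS)$. Summing~\eqref{eq:sl} over the pmfs $p_iS$ gives
\[
\alpha\lim q^2P\le\tau\Lambda+a-b\sigma^2\le\tau\Lambda+v\sigma-b\sigma^2\le\tau\Lambda+\frac{v^2}{4b}=\alpha\Gamma .\qedhere
\]
\end{proof}

It remains to exclude storage in correlations between sites. Recombination breaks these up, but in the worst case it reduces their relative entropy only by a factor $1-\Theta(1/n)$ per generation~\cite{caputo}. That is too slow for our purposes. We use instead the bounds already proved, together with conditioning on a sparse random set of sites, a device familiar from~\cite{montanari}.

\begin{lem}\label{lem:sparse}
Let $\Gamma_2>\Gamma_1>0$ and $L>0$ be constants. For each $q$, let $\mu$ be a pmf on $\mathcal X^n$ such that, for all $\nu$,
\begin{equation}\label{eq:two}
D_1(\nu)\le\Gamma_1q^{-2}+L\,D(\nu\|\mu),\qquad D(\nu)\le Lq^{-2}+L\,D(\nu\|\mu).
\end{equation}
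Let $\bY\sim\mu$. Independently, let the set $A$ contain each site independently with probability $t$, and put $\Xi=\ln(4^{|A|}\mu_A(\bY_A))$. If the constant $t>0$ is small enough in terms of $\Gamma_1,\Gamma_2,L$, then $\Pr\{\Xi>t\,\Gamma_2q^{-2}\}\to0$ as $q\to0$.
\end{lem}
\begin{proof}
For a pmf $\nu$, let $F_\nu(t)=E[D(\nu_A)]$. Differentiating this polynomial in $t$ gives
\[
F_\nu'(t)=\sum_iE\big[\ln4-H_\nu(Y_i|\bY_{A\setminus\{i\}})\big],
\]
where $H_\nu$ is conditional entropy under $\nu$ and the expectation is over $A$. This derivative is nonnegative and nondecreasing in $t$. In particular $(1-t)F'_\nu(t)\le F_\nu(1)=D(\nu)$.

Let $\xi(\bY)=E[\Xi|\bY]$. Adding site $i$ to $A\setminus\{i\}$ changes $\Xi$ by $\ln(4\mu(Y_i|\bY_{A\setminus\{i\}}))$. The Efron-Stein inequality in $A$, followed by~\eqref{eq:second}, gives
\[
E[(\Xi-\xi(\bY))^2]\le O(1)\,t(1-t)F_\mu'(t)=O(D(\mu))=O(q^{-2}).
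\]
So it suffices to show that $\mu\{\xi>t\bar\Gamma q^{-2}\}\to0$, where $\bar\Gamma=(\Gamma_1+\Gamma_2)/2$.

Suppose that this probability stays bounded away from zero along a subsequence, and let $\nu$ be $\mu$ conditioned on the event. Since $D(\nu_A\|\mu_A)\ge0$,
\begin{equation}\label{eq:contr}
t\bar\Gamma q^{-2}<E_\nu[\xi]\le F_\nu(t)\le tF_\nu'(t).
\end{equation}
For all $\nu'$ we have $D(\nu'\|\mu)\le D(\nu'\|\nu)+O(1)$. Hence $D(\nu)\le Lq^{-2}+O(1)$. Also, any pmf $\nu'_B$ on a set $B$ of sites satisfies
\[
\sum_{i\in B}D(\nu'_i)\le\Gamma_1q^{-2}+L\,D(\nu'_B\|\nu_B)+O(1),
\]
as is seen by extending it to all sites with the conditional law of $\nu$.

Put $t'=1-t-\sqrt t$. Assign each site independently to $A$, to $B$ or to neither, with probabilities $t$, $t'$ and $\sqrt t$. Apply the last inequality to the conditional law of $\bY_B$ given $\bY_A$ under $\nu$, and average:
\[
t'F'_\nu(t)\le\Gamma_1q^{-2}+L\,E[I_\nu(\bY_A;\bY_B)]+O(1).
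\]
Here
\[
E[I_\nu(\bY_A;\bY_B)]=F_\nu(t+t')-F_\nu(t')-F_\nu(t)\le tF'_\nu(t+t')\le\sqrt t\,D(\nu).
\]
Thus $q^2F_\nu'(t)\le(\Gamma_1+L^2\sqrt t+o(1))/(1-t-\sqrt t)$. For small $t$ this contradicts~\eqref{eq:contr}.
\end{proof}

\begin{lem}\label{lem:conv}
Under~\eqref{eq:sl}, for every $\Gamma'>\Gamma$,
\[
\lim_{q\to0}\ \limsup_{m\to\infty}\ \max\big\{\mu_m(\mathcal D):\ |\mathcal D|\le4^ne^{-\Gamma'/q^2}\big\}=0 .
\]
Consequently $\limsup q^2C(n,q)\le\Gamma$.
\end{lem}
\begin{proof}
Take $\Gamma<\Gamma_1<\Gamma_2<\Gamma'$. Use Lemma~\ref{lem:marg} and~\eqref{eq:boost}, with $\theta'=q/2$ and with a constant $\theta\le\theta_0$ such that $e^{4c_0\theta}\Gamma<\Gamma_1$. Together with $\Phi(\theta_0)=O(q^{-2})$, this provides a constant $L$ such that, for small $q$, the pmf $\mu_m$ satisfies~\eqref{eq:two} for all large $m$. Choose any such $m=m(q)$, and a constant $N=2^s$ for which Lemma~\ref{lem:sparse} applies with $t=1/N$.

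In the description of $\mu_m^{[s]}$ after~\eqref{eq:dom}, let $A_1,\dots,A_N$ be the sets of sites copied from the $N$ ancestors. Given these sets, the copied sequence has pmf $\prod_l(\mu_m)_{A_l}$. The logarithm of its density with respect to the uniform pmf is a sum of $N$ terms, each of which is unconditionally distributed as $\Xi$. With probability $1-o(1)$ this sum is at most $\Gamma_2q^{-2}$. Mutation preserves the uniform pmf. Therefore~\eqref{eq:dom} gives, for every set $\mathcal D$,
\[
\mu_{m+s}(\mathcal D)\le K^{N-1}\big(o(1)+e^{\Gamma_2/q^2}\,4^{-n}|\mathcal D|\big).
\]
This proves the first statement. For the second, one of $M$ disjoint decoding sets has at most $4^n/M$ elements, and we apply the first statement to the evolution of that message.
\end{proof}

\subsection{Capacity}
We now choose the constants in~\eqref{eq:sl} so that the two bounds meet. With the functions in~\eqref{eq:dchi}, let
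\[
\beta\triangleq\max_{1/4<r<1}\frac{d_4(r)}{\chi_4(r)} .
\]
The maximum is attained, because the ratio tends to $1/2$ and to $0$ at the two ends of the interval and equals $2\ln(4/3)>1/2$ at $r=1/2$. Numerically $\beta\approx0.581$, at $r\approx0.445$.

\begin{thm}\label{thm:total}
Fix $K>1$ and $\epsilon\in(0,1)$. Then
\[
\lim_{q\to0}q^2C(q)=
\begin{cases}
\dfrac{9\,v_K^2}{32\,\gamma^2}&\text{if }0<\gamma\le4/5,\\[2ex]
\dfrac{9\,\beta\,v_K^2}{16}&\text{if }\gamma=1 .
\end{cases}
\]
If $4/5<\gamma<1$, all limit points of $q^2C(q)$ lie between $9v_K^2/(32\gamma^2)$ and $9\beta v_K^2/(16\gamma^2)$.
\end{thm}

\begin{thm}\label{thm:jc}
Fix $K>1$ and $\epsilon\in(0,1)$, and let $\gamma=1$. If $q\to0$ and $nq^2\to\tau\in(0,\infty)$, then
\[
\frac{C(n,q)}n\to\max_{1/4<r<1}\ d_4(r)\,\min\left\{1,\ \frac{9\,v_K^2}{16\,\tau\,\chi_4(r)}\right\}\quad\text{nats/base}.
\]
\end{thm}

\begin{proof}
Both theorems are proved in the Appendix.
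\end{proof}

\noindent\textbf{Remarks.} The limits do not depend on $\epsilon$. Lemma~\ref{lem:conv} uses only admissibility. So the same limits hold if a breeder who knows the message chooses the initial population and a new viability function in every generation, and decoding is required only for all large $m$. Where the theorems are exact, such a breeder gains nothing to first order over one fixed landscape.

The rate in Theorem~\ref{thm:jc} tends to the full $2$ bits/base as $\tau\to0$. The total stops growing, to first order, once $\tau$ reaches the value at which the agreement fraction $r$ is the maximiser defining $\beta$.

\paragraph{Biological interpretations}
For $\gamma\le4/5$ the capacity is asymptotic to $v_K^2/(8q_{\mathrm{tv}}^2)$, where $q_{\mathrm{tv}}=2\gamma q/3$ is the transversion rate. In this range transitions cost nothing to first order. The limit is approached by codes that use only a faint purine or pyrimidine bias at each of very many sites. Theorem~\ref{thm:total} also quantifies the advantage of asymmetric bases suggested in~\cite{balado}. At equal $q$, the gain over the symmetric alphabet grows from a factor of about $1.4$ at $\gamma=0.79$ to about $175$ at $\gamma=0.07$.

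Fecundity is a weak resource in comparison with fidelity, since $v_K^2\le\ln K$ whereas halving $q$ multiplies the capacity by four. Elaborate interactions between sites do not help either. For $\gamma\le4/5$ and for $\gamma=1$, no landscape does better to first order than truncation selection on the distance to the nearest codeword.

\section{Conclusions}
We have determined, as the mutation rate tends to zero, how much information a fixed viability function can preserve for ever in an infinite, freely recombining population of bounded fecundity from which one individual is read. The constant is exact for $\gamma\le4/5$ and for $\gamma=1$. For $4/5<\gamma<1$ our bounds differ by the factor $2\beta\approx1.16$, and the exact value is open. The analysis does not cover linkage, insertions and deletions, or finite populations. In a finite population storage cannot be permanent, and the corresponding question is how the lifetime of a message grows with the population size at rates below the capacity found here.

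\appendix

\subsection{Single-letter inequalities}
By~\eqref{eq:pi}, $\mathcal E=gJ+g'J'$, where
\[
J(p)=\sum_x(p-u)(x)\ln p(x)=D(p)+D(u\|p),\qquad J'(p)=\sum_x(p-pU')(x)\ln p(x)\ge0 .
\]

\begin{lem}\label{lem:kim}
If $\gamma\le4/5$, then~\eqref{eq:sl} holds with $(\alpha,b,\Lambda)=(g,g/2,0)$.
\end{lem}
\begin{proof}
Since $2g'/g\ge3/4$, it suffices to prove that $V(p)\le2D(u\|p)+\frac34J'(p)$. Let the two classes have masses $m_{1,2}=(1\pm t_0)/2$, and let the conditional probabilities within class $j$ be $(1\pm t_j)/2$, where $t_0,t_1,t_2\in[0,1)$. Put $\ell_j=\artanh t_j$ and
\[
\omega_j=\frac{1+t_j}2\ln(1+t_j)+\frac{1-t_j}2\ln(1-t_j)=\sum_{i\ge1}\frac{t_j^{2i}}{2i(2i-1)} .
\]
The coefficients of this series add up to $\ln2<0.7$. So $\omega_j\le t_j^2/2+t_j^4/5$ and $\omega_j^2\le t_j^4/2$. Also $t_j\le\ell_j\le\sinh\ell_j=t_j/\sqrt{1-t_j^2}$, which implies $(1-t_0^2)\ell_0\le1/2$.

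Sums below run over $j=1,2$. Conditioning on the class,
\begin{align*}
V(p)&=\sum_jm_j(1-t_j^2)\ell_j^2+(1-t_0^2)\Big(\ell_0+\frac{\omega_1-\omega_2}2\Big)^2\\
&\le t_0^2+\sum_j\Big(m_jt_j^2+\frac{\omega_j}2+\frac{\omega_j^2}4\Big)
\le t_0^2+\sum_j\Big(m_jt_j^2+\frac{t_j^2}4+\frac{9t_j^4}{40}\Big).
\end{align*}
On the other hand $J'(p)=\sum_jm_jt_j\ell_j\ge\sum_jm_jt_j^2$, and
\[
2D(u\|p)=-\ln(1-t_0^2)-\frac12\sum_j\ln(1-t_j^2)\ge t_0^2+\sum_j\Big(\frac{t_j^2}2+\frac{t_j^4}4\Big).
\]
The claim follows because $m_j\le1$.
\end{proof}

From now on write $d=d_4$, $\chi=\chi_4$ and $\ell(r)=d'(r)=\ln\frac{3r}{1-r}$. For $r\in(1/4,1)$ define
\[
b_r=\frac{r-1/4}{2r(1-r)\ell(r)},\qquad\alpha_r=1+b_r(2r-1)\ell(r),\qquad\Lambda_r=\alpha_rd(r)-\frac{(r-1/4)\,\ell(r)}2 .
\]
Differentiation gives $\chi'/\chi=2\alpha_r/(r-1/4)$. Hence $\Lambda_r$ has the same sign as $-(d/\chi)'(r)$, and the two vanish together.

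\begin{lem}\label{lem:jc}
If $\Lambda_r\ge0$, then for every $\gamma\in(0,1]$ inequality~\eqref{eq:sl} holds with $(\alpha,b,\Lambda)=(g\alpha_r,gb_r,g\Lambda_r)$.
\end{lem}
\begin{proof}
We have $b_r>0$, and $\Lambda_r\ge0$ forces $\alpha_r>0$. As $\mathcal E\ge gJ$, it suffices to show that the maximum of $\mathcal L=\alpha_rD+b_rV-J$ is $\Lambda_r$.

Since $\mathcal L\to-\infty$ at the boundary of the simplex, the maximum is attained at a positive $p$. Up to an additive constant common to all $x$, the partial derivative of $\mathcal L$ in $p(x)$ is $h(\ln p(x))$, where
\[
h(t)=b_rt^2+\big(\alpha_r+2b_r-1-2b_rE_p[\ln p]\big)\,t+\tfrac14e^{-t}.
\]
This function is strictly convex, so $p$ takes at most two values. If it takes two, then $h'>0$ at the logarithm of the larger one. Suppose that two bases $x,x'$ shared the larger value. Moving mass between them leaves $E_p[\ln p]$ unchanged to first order, and gives $\mathcal L$ the second derivative $2h'(\ln p(x))/p(x)>0$. This is impossible at a maximum. Hence, up to order, $p=(y,\frac{1-y}3,\frac{1-y}3,\frac{1-y}3)$ with $y\ge1/4$.

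On this family, with $\ell=\ell(y)$,
\[
\mathcal L(y)=\alpha_rd(y)+b_ry(1-y)\ell^2-(y-\tfrac14)\ell,\qquad
\mathcal L'(y)=\ell\,\big(\alpha_r+2b_r-1-\Theta(\ell)\big),
\]
where
\[
\Theta(\ell)=\frac{y-1/4}{y(1-y)\ell}+b_r(2y-1)\ell=\frac14\int_0^1\big(e^{t\ell}+3e^{-t\ell}\big)dt+b_r\,\ell\tanh\frac{\ell-\ln3}2 .
\]
The definitions give $\mathcal L(1/4)=0$, $\mathcal L(r)=\Lambda_r$ and $\mathcal L'(r)=0$.

The first term of $\Theta$ is strictly convex, and its derivative at $\ell=\ln3$ is $(\ln3-1)/\ln^23>0$. The second term is convex on $[0,\ln3]$ and increasing afterwards. So $\Theta$ first strictly decreases and then strictly increases. If $\ell(r)$ were not beyond the turning point, then $\mathcal L'$ would be negative on $(1/4,r)$, contradicting $\Lambda_r\ge0$. Therefore $\mathcal L$ decreases after $r$, and on $(1/4,r)$ its derivative can change sign only from negative to positive. Its maximum is $\max\{0,\Lambda_r\}=\Lambda_r$.
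\end{proof}

\subsection{Proof of Theorems~\ref{thm:total} and~\ref{thm:jc}}
Put $\tau_r=v^2/(g^2\chi(r))$. We have $1/(4b_r)=(\alpha_rd(r)-\Lambda_r)/\chi(r)$. So, for the constants of Lemma~\ref{lem:jc}, the bound~\eqref{eq:Gamma} is
\begin{equation}\label{eq:Gr}
\Gamma=\tau_r\,d(r)+(\tau-\tau_r)\Lambda_r/\alpha_r .
\end{equation}

\paragraph{Theorem~\ref{thm:jc}}
Here $g=4/3$, and the claim is that $q^2C(n,q)\to\max_rd(r)\min\{\tau,\tau_r\}$. A code may ignore any set of sites, so $C(n,q)$ is nondecreasing in $n$. The lower bound therefore follows from Lemma~\ref{lem:ach} with $k=4$, applied to $\lfloor\tau'q^{-2}\rfloor$ sites with $\tau'\uparrow\min\{\tau,\tau_r\}$.

For the upper bound, note that $d$ is increasing, and that $\chi$ increases from $0$ to $\infty$. So the maximum is attained at a point $r$ that maximises $d/\chi$ over the interval $\{r:\tau_r\le\tau\}$. Either $r$ is the left end of this interval, in which case $\tau_r=\tau$ and $\Lambda_r\ge0$, or it is interior and $\Lambda_r=0$. In both cases~\eqref{eq:Gr} equals $\tau_rd(r)$, and Lemmas~\ref{lem:conv} and~\ref{lem:jc} complete the proof.

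\paragraph{Theorem~\ref{thm:total}}
Apply Lemma~\ref{lem:ach} with $n=\lfloor\tau q^{-2}\rfloor$, and let $\tau\uparrow v^2/(g^2\chi_k(r))$. This gives
\[
\liminf_{q\to0} q^2C(q)\ge\frac{v^2}{g^2}\,\sup_r\frac{d_k(r)}{\chi_k(r)} .
\]
For $k=2$, which is available for every $\gamma$, the ratio tends to $1/2$ as $r\downarrow1/2$. For $k=4$ and $\gamma=1$, its supremum is $\beta$.

When~\eqref{eq:sl} holds with $\Lambda=0$, the constant $\Gamma$ does not depend on $\tau$. For any choice of lengths $n(q)$, every sequence $q\to0$ has a subsequence along which $nq^2$ converges in $[0,\infty]$. So Lemma~\ref{lem:conv} gives $\limsup q^2C(q)\le\Gamma$. For $\gamma\le4/5$, Lemma~\ref{lem:kim} provides $\Gamma=v^2/(2g^2)$. For every $\gamma\le1$, Lemma~\ref{lem:jc} at a global maximiser of $d/\chi$, where $\Lambda_r=0$, provides $\Gamma=\beta v^2/g^2$ by~\eqref{eq:Gr}. Substituting $g=4\gamma/3$ gives all three statements.\hfill$\square$

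\end{document}
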